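# A Homotopy Algorithm for Compressive Sensing with the Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the $s$ largest elements of an arbitrary vector in $\mathbb R^d$ can be recovered from $m$ noisy sub-Gaussian measurements. Let $\ell=\log(ed/s)$. Existing global guarantees for homotopy and thresholding methods reduce the error by a fixed factor per iteration, at best of order $\sqrt{s\ell/m}$. We show that a homotopy algorithm whose threshold follows the residual has average factor $O(\sqrt{s\ell/(mT)}+\sqrt{s/m})$ over $T$ iterations, with the same order of measurements and the same cost per iteration. For Gaussian matrices, $s\gtrsim\ell^2\log s$ and $T\lesssim s$, this order is optimal among all algorithms that use $T$ adaptive products with the matrix and its transpose. When also $T\ll\ell$ and $m\gg s\ell$, the optimal factor is $\sqrt{(2+o(1))s\ell/(mT)}$. The final error is minimax optimal up to a constant.

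## 1 Introduction

In Compressive Sensing (CS), a vector $x_*\in\mathbb R^d$ is observed through
$$y=U^\top x_*+e,$$
where $U\in\mathbb R^{d\times m}$ is random and the noise $e$ is unknown. We write $x^s$ for the vector that keeps the $s$ largest elements of $x$ in magnitude, with ties broken by index. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $1\le s\le d/2$, and $\ell=\log(ed/s)$.

Zhang, Yang, Jin and Zhou (2015) recover $x_*^s$ by taking one soft-thresholded gradient step for each value of a geometrically decreasing threshold. For $m\gtrsim s\ell+\tau$, they prove that with probability $1-6Te^{-\tau}$ the error after at most $T$ iterations is bounded by
$$\max\left\{6\Lambda,\ 3\sqrt s\,\|Uy\|_\infty\Big(\tfrac{1+\sqrt2}{3}\Big)^T\right\},$$
where
$$\Lambda\asymp\sqrt{\frac{s(\tau+\log d)}m}\|e\|+\sqrt{\frac{s\ell+\tau}m}\|x_*-x_*^s\|+\|(x_*-x_*^s)^s\|.$$
For other methods, the constant ratio can be replaced by $O(\sqrt{s\ell/m})$ (Foucart, 2011; Oymak et al., 2018). This is the order of the restricted isometry constant, and it is the best possible for one iteration.

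We show that it is not the best possible for several iterations. An iteration is slow only when many elements of $x_*$ lie just below its threshold, and each element can be charged to a single iteration. This leads to three results.

- **A faster rate.** Until it reaches a floor $\Lambda_*=O(\Lambda)$, the error of our algorithm is at most
$$\left(C\sqrt{\frac{s\ell}{mT}}+C\sqrt{\frac{s+\tau}m}\right)^T\|x_*^s\|.$$
For $\tau\le s$, this bound decays superlinearly during the first $\ell$ iterations, and afterwards its ratio is smaller than the known one by order $\sqrt\ell$. No assumption is made on the magnitudes of the elements.
- **A matching lower bound.** The rate is optimal for adaptive matrix-vector algorithms in the range stated in the abstract. In the superlinear phase we also determine the sharp constant.
- **An optimal floor.** The worst-case order of $\Lambda_*$ cannot be improved by any decoder. This answers, for Gaussian matrices, a question of Zhang et al. (2015).

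## 2 Related Work

Geometric threshold schedules are analyzed by Xiao and Zhang (2012), Yang et al. (2014), Zhang et al. (2015) and Jiao et al. (2017). All obtain linear convergence. So do the analyses of iterative hard thresholding by Blumensath and Davies (2009), Foucart (2011), and Chen and Maleki (2026). Oymak et al. (2018) quantify the tradeoff between data and iterations for projected gradient descent, with ratio $O(\sqrt{s\ell/m})$ for sparse vectors. To our knowledge, this is the best previous global rate for a method using a constant number of products per iteration. Faster local rates hold after the support is found, at a time that depends on the smallest nonzero element. Pursuit methods can terminate finitely, but solve a least squares problem in each iteration.

The ingredients of our algorithm are not new. Thresholds proportional to the residual appear in stagewise orthogonal matching pursuit (Donoho et al., 2012) and in approximate message passing (Donoho et al., 2009). The closest method is that of Ndaoud (2020), who combines hard thresholding, a geometric schedule and a residual-based noise estimate. He proves linear convergence, and also attains the oracle error for sparse vectors with large nonzero elements. Our floor has the same feature. Our error recursion is a non-asymptotic counterpart of state evolution, which Takeuchi (2024) develops for sublinear sparsity and random signals. The isometry condition we use is a form of the weak restricted isometry property of Candès and Plan (2011). What we add is the amortized analysis and its optimality.

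For lower bounds, Celentano et al. (2020) prove optimality of message passing among a class of first-order methods, with a fixed number of iterations and proportional dimensions. Simchowitz et al. (2018) and Braverman et al. (2020) treat unrestricted matrix-vector queries for eigenvector and least squares problems. Our proof uses Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). It also uses signals with geometrically decreasing blocks, as in Do Ba et al. (2010). For $T=1$, our constant $2$ is the classical one for sparse normal means (Donoho et al., 1992). The lower bound on the floor uses the standard methods of Raskutti et al. (2011) and Price and Woodruff (2011).

## 3 A Residual Homotopy Algorithm for Compressive Sensing

This section gives the algorithm, its guarantees, and the lower bounds.

### 3.1 The Algorithm

Let $H_\lambda$ set to zero every element of magnitude at most $\lambda$ and leave the others unchanged.

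> **Algorithm 1** Residual Homotopy
>
> **Input:** $U$, $y$, sparsity $s$, parameters $\kappa>0$ and $\gamma\ge0$, number of iterations $T$
>
> Set $x_0=0$ and $\lambda_{-1}=0$. For $t=0,\dots,T-1$:
> 1. $\lambda_t=\max\{\kappa\|y-U^\top x_t\|,\ \gamma\lambda_{t-1}\}$
> 2. $z_t=x_t+U(y-U^\top x_t)$
> 3. $x_{t+1}=H_{\lambda_t}(z_t^s)$
>
> **Return** $x_T$

Hard thresholding avoids paying a bias on elements that have already been found. The residual lets the threshold fall as fast as the error does, and keeps it above the noise level. The parameter $\gamma$ is needed only for the sharp constant.

### 3.2 Main Results

Let $U=m^{-1/2}[u_1,\dots,u_m]$, where the $u_i$ are independent, centered and isotropic, and $\|\langle u_i,v\rangle\|_{\psi_2}\le K\|v\|$ for all $v$. This is the model of Zhang et al. (2015), with centering in place of their condition on the rows. We call $U$ *Gaussian* if $u_i\sim N(0,I)$. Both $x_*$ and $e$ are fixed independently of $U$.

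Let $S$ index the $s$ largest elements of $x_*$, and define
$$\sigma=\|e\|+\|x_*-x_*^s\|,\qquad \alpha=\|(x_*-x_*^s)^s\|,\qquad \Psi(u)=\Big(\sum_{j\in S,\ |x_{*j}|\le u}x_{*j}^2\Big)^{1/2}.$$

**Theorem 1.** *There are constants $C_1,C_2,C_3$, depending only on $K$, such that the following holds. Let $\tau>0$, $m\ge C_2(s\ell+\tau)$, $\kappa=C_1\sqrt{\ell/m}$ and $\gamma=0$. With probability at least $1-e^{-\tau}$, for all $T\ge1$,*
$$\|x_T-x_*^s\|\le\max\{\rho_T^T\|x_*^s\|,\ \Lambda_*\},$$
*where*
$$\rho_T=\min\left\{\frac13,\ C_3\sqrt{\frac{s\ell}{mT}}+C_3\sqrt{\frac{s+\tau}m}\right\},\qquad \Lambda_*=2\Psi(8\kappa\sigma)+C_3\sqrt{\frac{s+\tau}m}\,\sigma+16\alpha .$$

**Remark.** Since $\Psi(u)\le u\sqrt s$, we have $\Lambda_*=O(\alpha+\sigma\sqrt{(s\ell+\tau)/m})=O(\Lambda)$. If the top $s$ elements all exceed $8\kappa\sigma$ in magnitude, the logarithm disappears from the floor. The failure probability does not grow with $T$.

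In the Gaussian case we can identify the leading constant.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there are $C_\varepsilon,C'_\varepsilon$ such that the following holds. Let $U$ be Gaussian, $x_*$ be $s$-sparse, $e=0$, $\ell\ge C_\varepsilon$ and $m\ge C_\varepsilon s\ell$. Choose $\kappa=\sqrt{(2+\varepsilon/2)\ell/m}$ and $\gamma=C'_\varepsilon\sqrt{s/m}$. With probability at least $1-2e^{-s}$, for all $T\ge1$,*
$$\|x_T-x_*\|\le\left(\sqrt{\frac{(2+\varepsilon)s\ell}{mT}}+C_\varepsilon\sqrt{\frac sm}\right)^T\|x_*\|.$$

### 3.3 Lower Bounds

A *$T$-round decoder* receives $y$ and accesses $U$ through at most $T$ products $Ua$ and at most $T$ products $U^\top b$, in any order. It may be adaptive and randomized, and may perform unlimited exact computation. Algorithm 1 is such a decoder.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following holds. Let $U$ be Gaussian, $e=0$, $m\ge C_\varepsilon s\ell$ and $1\le T\le s/C_\varepsilon$. For every $T$-round decoder $\hat x$, each bound below holds for some $s$-sparse unit vector $x_*$ with probability at least $1-\varepsilon$.*

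*(a)* $\ \|\hat x-x_*\|\ge\big((1-\varepsilon)s/m\big)^{T/2}$.

*(b) If also $\ell\ge C_\varepsilon$ and $s\ge C_\varepsilon T^2\log(es)$, then*
$$\|\hat x-x_*\|\ge\left(\frac{(2-\varepsilon)s\ell}{mT}\right)^{T/2}.$$

**Remark.** Suppose that $m/(s\ell)$, $\ell/T$ and $s/(T^2\log(es))$ tend to infinity. By Theorems 2 and 3, the optimal worst-case relative error after $T$ rounds is
$$\left(\frac{(2+o(1))\,s\ell}{mT}\right)^{T/2}.$$

Next suppose only that $m\ge Cs\ell$ and $s\ge C\ell^2\log(es)$. We can use (b) when $\ell/T$ exceeds a large constant and (a) otherwise. Hence the order of $\rho_T$, with $\tau=s$, is optimal for every $T\le s/C$. Solving for $T$, the number of rounds necessary and sufficient for relative error $e^{-X}$, where $2\le X\le s/C$, is
$$\Theta\left(1+\frac{X}{\log(m/(s\ell))+\log\min\{\ell,X\}}\right).$$
The earlier bounds lack the second term of the denominator, which is the dominant term when $m\asymp s\ell$.

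The last theorem concerns the floor.

**Theorem 4.** *There are universal $c,C>0$ such that the following holds. Let $U$ be Gaussian, $m\ge s\ell$ and $d\ge Cm$. Let $\nu\ge0$, $b>0$ and $b\sqrt{s\ell/d}\le a\le b$. For every decoder, even one that reads all of $U$, there are $x_*$ and $e$ with $\|e\|\le\nu$, $\|x_*-x_*^s\|\le b$ and $\|(x_*-x_*^s)^s\|\le a$ such that, with probability at least $1/4$,*
$$\|\hat x-x_*^s\|\ge c\left(a+\sqrt{s\ell/m}\,(\nu+b)\right).$$

## 4 Analysis

We prove Theorems 1–4 first and the supporting results afterwards. For an index set $A$, $v_A$ is the restriction of $v$ to $A$. For a subspace $V$, $P_V$ and $P_V^\perp$ are the projections onto $V$ and its orthogonal complement.

We use the following fact (Vershynin, 2012, Corollary 5.35). For a standard Gaussian $p\times q$ matrix, each of the bounds
$$s_{\max}\le\sqrt p+\sqrt q+u,\qquad s_{\min}\ge\sqrt p-\sqrt q-u\tag{1}$$
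on the singular values fails with probability at most $e^{-u^2/2}$.

### 4.1 Proof of Theorem 1

The proof rests on three statements. The first says that only indices outside $S$ cost a logarithm. For $R\subseteq S^c$, let $\mathcal F_R$ be the span of $x_*$ and the coordinate vectors indexed by $S\cup R$.

**Theorem 5.** *Let $m\ge s\ell+\tau$ and $\delta(k)=C_0\sqrt{(s+\tau+k\ell)/m}$, where $C_0$ is a sufficiently large constant depending on $K$. With probability at least $1-e^{-\tau}$, for all $R\subseteq S^c$ with $|R|\le2s$ and all $v,v'\in\mathcal F_R$,*
$$|\langle v',(UU^\top-I)v\rangle|\le\delta(|R|)\|v\|\|v'\|,\qquad|\langle v,Ue\rangle|\le\delta(|R|)\|v\|\|e\|.$$

The second bounds the error of one thresholding step.

**Lemma 1.** *Let $z=x_*+w$, let $A$ be the support of $H_\lambda(z^s)$, and put $\omega=\|w_{S\cup A}\|$. For $0<\eta\le1$,*
$$\|H_\lambda(z^s)-x_*^s\|\le\Psi((1+\eta)\lambda)+3\omega/\eta+2\alpha.$$

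The third is the amortization that produces the factor $T^{-1/2}$.

**Lemma 2.** *Let $F(a)=B\Psi(\mu a)+\delta a$ with $B,\mu,\delta>0$. Put $\vartheta=B\mu\sqrt s$ and assume $\vartheta+\delta\le1$. Then $F$ is nondecreasing on $[0,\infty)$, $F(a)\le a$, and the iterates $a_{t+1}=F(a_t)$ satisfy*
$$a_T\le\left(\frac{\delta+\vartheta/\sqrt T}{1-\vartheta}\right)^Ta_0.$$

Take $C_1=18C_0$, and choose $C_2$ so that $16\kappa\sqrt s+36\delta(2s)\le1/4$. Work on the event of Theorem 5. Put $\delta_0=\delta(0)$ and
$$R_t=\operatorname{supp}(x_t)\setminus S,\quad \phi_t=C_0\sqrt{|R_t|\ell/m},\quad E_t=\|x_t-x_*^s\|,\quad N_t=\|x_t-x_*\|+\|e\|.$$
Since $x_t$ is $s$-sparse, $\alpha\le\sigma\le N_t\le E_t+\sigma$.

**One iteration.** By Theorem 5, $\|y-U^\top x_t\|^2$ differs from $\|x_t-x_*\|^2+\|e\|^2$ by at most $N_t^2/4$. Hence
$$\kappa N_t/2\le\lambda_t\le2\kappa N_t.\tag{2}$$
We have $z_t=x_*+w_t$ with $w_t=(UU^\top-I)(x_*-x_t)+Ue$. Applying Theorem 5 to $R_t\cup R_{t+1}$ gives
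$$\omega_t:=\|(w_t)_{S\cup R_{t+1}}\|\le\delta(|R_t|+|R_{t+1}|)N_t\le(\delta_0+\phi_t+\phi_{t+1})N_t.\tag{3}$$
Lemma 1 with $\eta=1$ gives
$$E_{t+1}\le\Psi(4\kappa N_t)+3\omega_t+2\alpha.\tag{4}$$
In particular, $E_{t+1}\le(4\kappa\sqrt s+3\delta(2s))N_t+2\alpha\le3N_t$, so $N_{t+1}\le4N_t$.

**Few indices outside $S$ are selected.** We prove by induction that
$$\phi_tN_t\le\delta_0N_t+\alpha.\tag{5}$$
This holds at $t=0$ because $\phi_0=0$. Every element of $z_t$ on $R_{t+1}$ exceeds $\lambda_t$ in magnitude. Thus (2), (3) and (5) give
$$9\phi_{t+1}N_t\le\lambda_t\sqrt{|R_{t+1}|}\le\alpha+\omega_t\le2(\delta_0N_t+\alpha)+\phi_{t+1}N_t,$$
and therefore
$$\phi_{t+1}N_t\le(\delta_0N_t+\alpha)/4.\tag{6}$$
If $N_t>0$, multiplying by $N_{t+1}/N_t\le4$ gives (5) at $t+1$. If $N_t=0$, then $N_{t+1}=0$ and (5) is trivial.

**The recursion.** By (3), (5) and (6), $\omega_t\le3\delta_0N_t+2\alpha$. Insert this into (4) and use $N_t\le2\max\{E_t,\sigma\}$. With $F(a)=2\Psi(8\kappa a)+36\delta_0a$, we obtain
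$$E_{t+1}\le\tfrac12F(\max\{E_t,\sigma\})+8\alpha\le\max\{F(E_t),F(\sigma),16\alpha\}.$$
For $C_3\ge36C_0$, both $F(\sigma)$ and $16\alpha$ are at most $\Lambda_*$. Let $a_0=\|x_*^s\|$ and $a_{t+1}=F(a_t)$. Since $F$ is nondecreasing and $F(\Lambda_*)\le\Lambda_*$, induction gives $E_t\le\max\{a_t,\Lambda_*\}$. Lemma 2, with $\vartheta=16\kappa\sqrt s$ and $\delta=36\delta_0$, gives $a_T\le\rho_T^Ta_0$ for a suitable $C_3$. ∎

### 4.2 Proof of Theorem 2

Choose $\eta\le1/10$ small in terms of $\varepsilon$, and then $C_\varepsilon$ large. Apply Theorem 5 with $\tau=s$. We may assume $\ell>\eta^{-2}$ and $\delta(2s)\le\eta$. Then $\|v\|$ and $\|U^\top v\|$ agree within a factor $1+\eta$ on every $\mathcal F_R$ with $|R|\le 2s$. Set
$$r=\lfloor s/(\eta^2\ell)\rfloor<s,\qquad\chi=\sqrt{(r+1)\ell/m},\qquad\gamma=4C_0\eta^{-2}\sqrt{s/m}.$$
These choices give $s\le\eta^2(r+1)\ell$, $\delta(2r+1)\le2C_0\chi$ and $\delta(2r)\le\eta\gamma/2$.

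Condition on the rows of $U$ indexed by $S$, and let the columns of $Q$ be an orthonormal basis of their span. For $R\subseteq S^c$ of size $r+1$, let $U_R$ consist of the rows indexed by $R$. Then $\sqrt m\,U_RQ$ is a standard Gaussian $(r+1)\times s$ matrix. There are at most $e^{(r+1)\ell+s}$ such sets $R$. By (1) with $u^2=2(r+1)\ell+4s$, with probability at least $1-e^{-s}$,
$$\|(UU^\top h)_R\|\le(\sqrt2+4\eta)\chi\|U^\top h\|\tag{7}$$
for all these $R$ and all $h$ supported on $S$.

Keep the notation of Section 4.1 and put $\nu_t=\lambda_t/\kappa$, so that $E_t\le(1+\eta)\nu_t$. We claim that
$$|R_t|\le r,\qquad\|(x_t)_{R_t}\|\le\eta\nu_t.$$
This is clear for $t=0$. Assume it at $t$, and split $x_*-x_t$ into its parts on $S$ and $R_t$. Apply (7) to the first part and Theorem 5 to the second. For any $R\subseteq S^c$ of size $r+1$,
$$\|(z_t)_R\|\le\big[(\sqrt2+4\eta)(1+\eta)^2+2C_0\eta\big]\chi\nu_t\le\sqrt{2+\varepsilon/2}\,\chi\nu_t=\lambda_t\sqrt{r+1}.$$
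Hence $|R_{t+1}|\le r$. Consequently
$$\|(x_{t+1})_{R_{t+1}}\|\le\omega_t\le\delta(2r)E_t\le\eta\gamma\nu_t\le\eta\nu_{t+1},$$
which proves the claim.

Lemma 1 now gives $E_{t+1}\le\Psi((1+\eta)\kappa\nu_t)+3\gamma\nu_t$. Therefore
$$\nu_{t+1}\le\max\{(1+\eta)E_{t+1},\gamma\nu_t\}\le(1+\eta)\Psi((1+\eta)\kappa\nu_t)+6\gamma\nu_t.$$
For large $C_\varepsilon$, both $\vartheta=(1+\eta)^2\kappa\sqrt s$ and $6\gamma$ are at most $\eta$. Since $\nu_0\le(1+\eta)\|x_*\|$, Lemma 2 yields
$$E_T\le(1+\eta)^2\left(\frac{6\gamma+\vartheta/\sqrt T}{1-\eta}\right)^T\|x_*\|.$$
The theorem follows once $(1+\eta)^4\sqrt{2+\varepsilon/2}\le(1-\eta)\sqrt{2+\varepsilon}$. ∎

### 4.3 Proof of Theorem 3

We reduce decoding to a game with no sensing matrix. A player seeks an unknown unit vector $x$. It may request, in order, the observations
$$z_t=\sqrt{\beta_t}\,x+g_t,\qquad t=1,\dots,T,$$
where the $g_t$ are independent standard Gaussian vectors. It may also make, at any times, a total of $n=3T+1$ adaptive *exact measurements* $\langle b,x\rangle$. Let $D_t$ be the distance from $x$ to the span of the vectors $b$ measured before $z_{t+1}$ is received. For $D_T$, all measured vectors are included.

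**Theorem 6.** *Let $0<\eta<1$, $T+1\le\min\{d,\eta^2m\}$ and $\Delta_0,\dots,\Delta_T>0$. Set $\beta_t=(1+3\eta)^2m/\Delta_{t-1}^2$. For every $T$-round decoder there is a player such that, for every unit vector $x$, with $U$ Gaussian and $y=U^\top x$,*
$$\Pr(\|\hat x-x\|<\Delta_T)\le\sum_{t=0}^T\Pr(D_t<\Delta_t)+(T+1)e^{-\eta^2m/2}.$$

An exact measurement can carry arbitrarily many bits, so we need a continuous prior. Divide $\mathbb R^{kM}$ into $k$ groups of $M$ coordinates, and choose independently a uniform position $J_i$ in each group. Independently, draw $\nu$ uniformly from the spherical cap
$$\{\nu\in\mathbb R^k:\ \|\nu\|=1,\ \|\nu-k^{-1/2}\mathbf 1\|\le\eta^2\}.$$
Let $\pi_{k,M}$ be the law of the vector with value $\nu_i$ at $J_i$ and zeros elsewhere.

**Theorem 7.** *For $0<\eta\le1/5$ there is $M_\eta$ such that the following holds for $M\ge M_\eta$ and $1\le n\le\eta^3k/(4\log(ek))$. Let $v\sim\pi_{k,M}$. A player sees $Lv+g$, where $g$ is standard Gaussian and $L$ is a fixed matrix with $\|L\|\le(1-2\eta)\sqrt{2k\log M}$. It then makes $n$ adaptive exact measurements of $v$, along vectors with span $V$. Then*
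$$\Pr(\operatorname{dist}(v,V)<1-\eta)\le e^{-k}.$$

To prove Theorem 3, choose $\eta$ small in terms of $\varepsilon$, and then $C_\varepsilon$ large. Set
$$\theta^2=\frac{(1-\varepsilon/2)s}{m}\ \text{ in (a)},\qquad\theta^2=\frac{(2-\varepsilon/2)s\ell}{mT}\ \text{ in (b)},\qquad\Delta_t=(1-\eta)^2\theta^t.$$
We may assume $\theta\le\eta$, and that $\Delta_T$ is at least the claimed bound. Summing a geometric series gives
$$\bar\beta_t:=\sum_{i=1}^t\beta_i\le(1+O(\eta))\,m\theta^{2-2t}.\tag{8}$$
For each part, we give a prior on $s$-sparse unit vectors under which $\sum_t\Pr(D_t<\Delta_t)\le\varepsilon/2$ for every player. Theorem 6 and averaging over the prior then finish the proof. When bounding $D_t$, we may give the player $z_1,\dots,z_t$ at the outset.

**Part (a).** Let $x$ be uniform on the unit sphere of the first $s$ coordinates. Restricting the measured vectors to these coordinates can only decrease $D_t$, so we work in $\mathbb R^s$.

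For $t\ge1$, put
$$z=\bar\beta_t^{-1/2}\sum_{i\le t}\sqrt{\beta_i}\,z_i=\bar\beta_t^{1/2}x+g,$$
where $g$ is standard Gaussian. The posterior density of $x$ on the sphere depends only on $\langle z,x\rangle$. Grant this measurement for free. The component of $x$ orthogonal to $z$ is then uniform on a sphere in $z^\perp$, of radius
$$\frac{\|g-\langle g,x\rangle x\|}{\|z\|}\ge\frac{\|g-\langle g,x\rangle x\|}{\bar\beta_t^{1/2}+\|g\|}.$$
We may take the $n$ further measured vectors to be orthonormal and orthogonal to $z$. By rotation invariance, they remove a $\mathrm{Beta}(n/2,(s-1-n)/2)$ fraction of the squared radius, however they are chosen. Since $n/s\le4/C_\varepsilon$, chi-square concentration gives, with probability $1-O(e^{-c_\eta s})$,
$$D_t\ge\frac{(1-\eta)\sqrt s}{\bar\beta_t^{1/2}+2\sqrt s}\overset{(8)}\ge\frac{(1-\eta)\theta^t}{\sqrt{1-\varepsilon/2}+O(\eta)}\ge\Delta_t.$$
The same argument without $z$ gives $D_0\ge1-\eta$. The failure probabilities sum to at most $\varepsilon/2$ because $s\ge C_\varepsilon T$.

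**Part (b).** Let $M=\lfloor d/s\rfloor$, $k_0=\lfloor\eta s\rfloor$ and $k_1=\dots=k_T=\lfloor(1-\eta)s/T\rfloor$. On disjoint blocks of coordinates, draw independent vectors $v^{(t)}\sim\pi_{k_t,M}$, and set
$$x=c_0\sum_{t=0}^T\theta^tv^{(t)}.$$
Here $c_0\in[1-\eta,1]$ makes $\|x\|=1$. This vector is $s$-sparse.

Fix $t$ and reveal all blocks except block $t$. An exact measurement of $x$ is now an exact measurement of $v^{(t)}$. The informative part of $z_1,\dots,z_t$ has the form $Lv^{(t)}+g$. For $t=0$ we have $L=0$. For $t\ge1$, (8) gives
$$\|L\|^2=c_0^2\theta^{2t}\bar\beta_t\le(1+O(\eta))(2-\varepsilon/2)\frac{s\ell}T\le(1-2\eta)^2\,2k_t\log M.$$
The last step uses $k_t\ge(1-2\eta)s/T$ and $\log M\ge(1-\eta)\ell$. These inequalities, and the remaining conditions of Theorem 7, follow from $\ell\ge C_\varepsilon$ and $s\ge C_\varepsilon T^2\log(es)$.

Restricting to block $t$ and applying Theorem 7, we get $D_t\ge c_0\theta^t(1-\eta)\ge\Delta_t$ with probability at least $1-e^{-k_t}$. Finally, $\sum_te^{-k_t}\le\varepsilon/2$ for large $C_\varepsilon$. ∎

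### 4.4 Proof of Theorem 4

Let $x_*=x'+\zeta$, where $x'$ is supported on the first $\lceil d/2\rceil$ coordinates and $\|x'-(x')^s\|\le a/2$. Give $\zeta$ independent $N(0,c_1b^2/d)$ elements on the other coordinates, and let $e\sim N(0,c_1\nu^2I/m)$. We have $\mathbb E\|\zeta^s\|^2=O(c_1b^2s\ell/d)$. For a small constant $c_1$, Markov's inequality gives, with probability at least $0.95$,
$$\|e\|\le\nu,\qquad\|\zeta\|\le b/2,\qquad\|\zeta^s\|\le\tfrac{b}{20}\sqrt{s\ell/d}\le a/20.$$
On this event $(x_*,e)$ satisfies the constraints of the theorem. Also $\|x_*^s-(x')^s\|\le2\|\zeta^s\|$, because an element of $(x')^s$ can be displaced only by a larger element of $\zeta$.

Let $U_2$ consist of the rows of $U$ that multiply $\zeta$. By (1), $U_2^\top U_2\succeq\frac d{8m}I$ with probability at least $0.95$. Fix such a $U_2$. Given $U$ and $x'$, the vector $y$ is Gaussian with mean $U^\top x'$ and covariance at least $c_1(\nu^2+b^2/8)I/m$. Thus the Kullback–Leibler divergence between the laws of $(U,y)$ under $x'$ and $x''$ is $O(m\|x'-x''\|^2/(\nu+b)^2)$. We use two priors for $x'$.

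- Take a Varshamov–Gilbert packing of $e^{\Omega(s\ell)}$ unit $s$-sparse vectors with constant separation, scaled by a small multiple of $\sqrt{s\ell/m}(\nu+b)$. Fano's inequality gives $\|\hat x-(x')^s\|\ge c_2\sqrt{s\ell/m}(\nu+b)$ with probability at least $0.4$.
- Start with $2s$ elements equal to $a/(2\sqrt s)$, and increase either the first $s$ or the last $s$ by an arbitrarily small amount. The two laws are arbitrarily close, while the two values of $(x')^s$ are at least $a/\sqrt2$ apart. Hence $\|\hat x-(x')^s\|\ge a/3$ with probability at least $0.4$.

Since $d\ge Cm$, subtracting $2\|\zeta^s\|$ loses at most half of either bound. Use the prior with the larger bound. The constraints and the error bound hold together with probability at least $0.95\cdot0.4-0.05>1/4$, and averaging gives a fixed pair $(x_*,e)$. ∎

### 4.5 Proofs of Theorem 5 and Lemmas 1 and 2

**Theorem 5.** Fix a subspace of dimension $p$. Apply the Bernstein and Hoeffding inequalities on a $1/4$-net of its unit sphere, which has at most $9^p$ points (Vershynin, 2012). With probability at least $1-4e^{-u}$, both inequalities of the theorem hold on this subspace with constant
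$$C_K\max\{\sqrt{(p+u)/m},\ (p+u)/m\}.$$
For $|R|=k$ we have $p\le s+k+1$. Take $u=\tau+\log\binom dk+k+2$. The total failure probability is at most $4e^{-\tau-2}\sum_{k\ge0}e^{-k}<e^{-\tau}$. Moreover,
$$\log\tbinom dk\le k\ell+k\log(s/k)\le k\ell+s.$$
Thus $p+u=O(s+\tau+k\ell)=O(m)$ for $k\le2s$, which gives the stated $\delta(k)$. ∎

**Lemma 1.** The error equals $w_A+(x_*)_{A\setminus S}-(x_*)_{S\setminus A}$. The first two terms have norms at most $\omega$ and $\alpha$.

If $|A|=s$, then $\|z_{S\setminus A}\|\le\|z_{A\setminus S}\|\le\alpha+\omega$. So the third term has norm at most $\alpha+2\omega$.

If $|A|<s$, every $j\notin A$ has $|z_j|\le\lambda$. For such $j$, either $|x_{*j}|\le(1+\eta)\lambda$, or $|w_j|\ge|x_{*j}|-\lambda\ge\eta|x_{*j}|/2$. So the third term has norm at most $\Psi((1+\eta)\lambda)+2\omega/\eta$. ∎

**Lemma 2.** The function $\Psi$ is nondecreasing and $\Psi(u)\le u\sqrt s$. This gives the first two claims, and shows that $(a_t)$ is nonincreasing. Let $k_t$ count the $j\in S$ with $\mu a_{t+1}<|x_{*j}|\le\mu a_t$. These intervals are disjoint, so $\sum_tk_t\le s$. Also
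$$\Psi(\mu a_t)\le\sqrt{k_t}\,\mu a_t+\sqrt s\,\mu a_{t+1}.$$
Substituting into $a_{t+1}=F(a_t)$ gives
$$(1-\vartheta)a_{t+1}\le\big(\delta+\vartheta\sqrt{k_t/s}\big)a_t.$$
Multiply over $t<T$ and apply the arithmetic–geometric mean inequality. The result follows because $T^{-1}\sum_{t<T}\sqrt{k_t/s}\le T^{-1/2}$. ∎

### 4.6 Proof of Theorem 6

Write $A=U^\top$. At any time, let $V$ be the span of the decoder's earlier queries $b$ to $A$, and $W$ the span of its earlier queries $a$ to $A^\top$. We may assume that there are exactly $T$ queries of each kind, and that each new query is a unit vector orthogonal to $V$ or $W$ respectively. Put
$$\mathcal E=V+\operatorname{span}(x),\qquad\varrho=\|P_V^\perp x\|,\qquad\xi=P_V^\perp x/\varrho,\qquad q=P_W^\perp A\xi.$$

Given $x$, the decoder's history determines $AP_{\mathcal E}$ and $P_WA$. By Gaussian conditioning, applied one query at a time, the remaining block $P_W^\perp AP_{\mathcal E}^\perp$ has independent $N(0,1/m)$ entries in orthonormal bases of $W^\perp$ and $\mathcal E^\perp$. So the next answer has conditional law
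$$Ab\sim P_WAb+\langle b,\xi\rangle q+N\big(0,(1-\langle b,\xi\rangle^2)P_W^\perp/m\big),\tag{9}$$
$$A^\top a\sim P_VA^\top a+\langle a,q\rangle\xi+N\big(0,P_{\mathcal E}^\perp/m\big).\tag{10}$$

**The player.** It draws $y\sim N(0,I/m)$, runs the decoder, and measures every query $b$. It therefore knows $P_Vx$, and can compute
$$\varrho=(1-\|P_Vx\|^2)^{1/2},\qquad q=P_W^\perp(y-AP_Vx)/\varrho.$$
It halts if $\varrho=0$. Since $\langle b,\xi\rangle=\langle b,x\rangle/\varrho$, it can sample from (9).

For the $t$-th query $a$, the player requests $z_t$ and draws an independent standard Gaussian vector $g'$. It forms
$$p=P_V^\perp z_t/\sqrt m,\qquad p'=P_V^\perp g'/\sqrt m.$$
It measures both vectors, and so learns $\langle p,\xi\rangle$ and $\langle p',\xi\rangle$. Given $x$, the past and these two numbers, $P_{\mathcal E}^\perp p$ and $P_{\mathcal E}^\perp p'$ are independent with law $N(0,P_{\mathcal E}^\perp/m)$.

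If $|\langle p,\xi\rangle|<|\langle a,q\rangle|$, the player halts. Otherwise, using only these three inner products, it chooses $c,c'$ with
$$c^2+c'^2=1,\qquad c\langle p,\xi\rangle+c'\langle p',\xi\rangle=\langle a,q\rangle.$$
It answers $P_VA^\top a+cp+c'p'$, which has exactly the law (10).

At the end, the player measures $\hat x$. It has used at most $3T+1$ measurements, and if it has not halted, $\|\hat x-x\|\ge D_T$. If it halts, we complete the transcript with the true conditional laws, for the analysis only. The completed transcript has the same law as in the decoding problem.

**Halting is unlikely.** We first bound $q$ in the decoding problem. Apply Gram–Schmidt to $x$ and the successive queries $b$, obtaining at most $T+1$ orthonormal vectors $f_i$. Let $W_i$ be the value of $W$ when $f_i$ is introduced. Conditionally on the past, $P_{W_i}^\perp Af_i\sim N(0,P_{W_i}^\perp/m)$. Adding fresh Gaussian components in $W_i$ gives independent vectors $\Gamma_i\sim N(0,I/m)$. At all later times, $P_W^\perp Af_i=P_W^\perp\Gamma_i$.

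The vector $\xi$ is a unit combination of the $f_i$. Hence (1) shows that, with probability at least $1-e^{-\eta^2m/2}$, we have $\|q\|\le1+2\eta$ whenever $\varrho>0$. This event depends only on $x$ and the transcript, so it has the same probability in the simulation.

Except with probability $Te^{-\eta^2m/2}$, we also have $\langle g_t,\xi\rangle\ge-\eta\sqrt m$ at every request. Suppose that both events hold and that $D_t\ge\Delta_t$ for all $t$. Then $\varrho$ never vanishes. At the $t$-th request $\varrho\ge D_{t-1}\ge\Delta_{t-1}$, so
$$\langle p,\xi\rangle=\frac{\sqrt{\beta_t}\,\varrho+\langle g_t,\xi\rangle}{\sqrt m}\ge1+2\eta\ge|\langle a,q\rangle|.$$
The player therefore never halts, and $\|\hat x-x\|\ge\Delta_T$. ∎

### 4.7 Proof of Theorem 7

Since $\sqrt{1-9\eta^2}\ge1-\eta$, it suffices to bound $\Pr(\|P_Vv\|>3\eta)$. From its answers the player can compute $p=P_Vv/\|P_Vv\|$, taken to be zero if $P_Vv=0$. It can therefore compute the list
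$$B=\{j:|p_j|>\eta/\sqrt k\},\qquad|B|\le k/\eta^2.$$
Let $h=\lceil\eta^2k\rceil$. If fewer than $h$ of the positions $J_i$ lie in $B$, then
$$\|P_Vv\|=\langle p,v\rangle\le\sqrt{(h-1)/k}+\eta+\eta^2\le3\eta.$$
We thus fix $I\subseteq[k]$ of size $h$ and bound the probability of the event $G_I=\{J_i\in B\text{ for all }i\in I\}$.

**Removing the Gaussian information.** Let $v'$ equal $k^{-1/2}$ at the positions $J_i$ with $i\notin I$, and zero elsewhere. Then $\|v-v'\|\le(1+\eta)\sqrt{h/k}$, so
$$\Delta:=\|L(v-v')\|\le(1-\eta)\sqrt{2h\log M}.$$
Let $\Pr'$ be the law in which the observation is $Lv'+g$, while exact measurements still concern $v$. Given $v$, the log-likelihood ratio of $\Pr$ to $\Pr'$ has law $N(\Delta^2/2,\Delta^2)$ under $\Pr$. Truncate it at $\Delta^2/2+u\Delta$ with $u=\frac\eta2\sqrt{2h\log M}$. Since $(\Delta+u)^2/2\le(1-\eta/2)h\log M$,
$$\Pr(G_I)\le M^{(1-\eta/2)h}\,{\Pr}'(G_I)+M^{-\eta^2h/4}.\tag{11}$$

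Let $\Pr''$ be obtained from $\Pr'$ by making $\nu$ uniform on the whole sphere. The sphere is covered by $(3/\eta^2)^k$ caps of radius $\eta^2$, so
$${\Pr}'(G_I)\le(3/\eta^2)^k\,{\Pr}''(G_I).\tag{12}$$
Under $\Pr''$, condition on the observation, the positions outside $I$, and the player's randomness. The strategy is now deterministic, while $(J_i)_{i\in I}$ and $\nu$ remain independent and uniform. For any fixed list $B$ of size at most $k/\eta^2$, the arithmetic–geometric mean inequality gives
$${\Pr}''(J_i\in B\text{ for all }i\in I)\le\left(\frac{|B|}{hM}\right)^h\le(\eta^4M)^{-h}.\tag{13}$$

**Encoding the exact measurements.** We keep a record by Gaussian elimination. From each new measurement vector, subtract a combination of the previously retained vectors so that the result $b$ vanishes at all previous pivots.

- If $b$ vanishes on $J=\{J_1,\dots,J_k\}$, record the symbol $0$.
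- Otherwise, take as pivot the first $j\in J$ that maximizes $|b_j|$. Retain $b/b_j$, and record the symbol $j$ and the number $\langle b/b_j,v\rangle$.

Each recorded number has magnitude at most $\|\nu\|_1\le\sqrt k$. The record thus consists of a symbol sequence $\mathbf j\in\{0,\dots,kM\}^n$ and a vector $w\in[-\sqrt k,\sqrt k]^{n'}$, where $n'$ counts the nonzero symbols. It determines the retained vectors and all answers without further knowledge of $J$. Hence $B=B(\mathbf j,w)$, where we set $B=\emptyset$ for impossible records.

Fix $J$. Each symbol and retained vector is then determined by the preceding record. Given that record, $\nu$ is uniform on the corresponding section of the sphere, exactly as for measurements fixed in advance. Let $H=H(\mathbf j,w)$ be the $n'\times k$ matrix of retained vectors restricted to $J$. By the chain rule, the density of a possible record $(\mathbf j,w)$ equals the density of $H\nu$ at $w$, computed with $H$ held fixed.

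The pivot columns of $H$ form a unit triangular matrix, so $\det(HH^\top)\ge1$ by the Cauchy–Binet formula. Since $n'\le k-2$, the density of $n'$ orthonormal coordinates of $\nu$ is at most
$$\frac{\Gamma(k/2)}{\pi^{n'/2}\,\Gamma((k-n')/2)}\le\left(\frac k{2\pi}\right)^{n'/2}.$$
The density of the record therefore has this same bound, for every $J$. Average over $(J_i)_{i\in I}$ using (13), integrate over $w$, and sum over $\mathbf j$. This gives
$${\Pr}''(G_I)\le\big(k(kM+1)\big)^n(\eta^4M)^{-h}\le e^kM^{\eta^3k/4}(\eta^4M)^{-h}.\tag{14}$$

Combine (11), (12) and (14), and sum over the at most $2^k$ sets $I$. Using $\eta^2k\le h\le k$, we obtain
$$\Pr(\|P_Vv\|>3\eta)\le\big(6e\,\eta^{-6}M^{-\eta^3/4}\big)^k+\big(2M^{-\eta^4/4}\big)^k.$$
This is at most $e^{-k}$ once $M\ge M_\eta$. ∎

## 5 Conclusion and Future Work

A homotopy driven by the residual recovers $x_*^s$ with average contraction factor $O(\sqrt{s\ell/(mT)}+\sqrt{s/m})$, down to a minimax optimal floor. For Gaussian matrices, in the range of Theorem 3, no matrix-vector algorithm has a factor of smaller order.

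Several questions remain. Theorem 3(b) requires $s\gtrsim T^2\log s$, and we do not know whether $s\gtrsim T$ suffices. For $T\gtrsim\ell$, our upper and lower bounds on the factor match only up to a constant. The lower bound counts products, so it does not cover methods that read selected rows of a stored matrix more cheaply. Finally, the constants $C_\varepsilon$ are large and we have run no experiments, so the gain at moderate dimensions remains to be measured.

## References

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

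M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

E. J. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. In *COLT*, 2020.

J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120, 2026.

K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff. Lower bounds for sparse recovery. In *SODA*, 2010.

D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern. Maximum entropy and the nearly black object. *J. R. Stat. Soc. B*, 1992.

D. L. Donoho, A. Maleki, and A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.

D. L. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2012.

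S. Foucart. Hard thresholding pursuit: An algorithm for compressive sensing. *SIAM J. Numer. Anal.*, 2011.

Y. Jiao, B. Jin, and X. Lu. Iterative soft/hard thresholding with homotopy continuation for sparse recovery. arXiv:1704.03121, 2017.

M. Ndaoud. Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach. arXiv:2008.12236, 2020.

S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inf. Theory*, 2018.

E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In *FOCS*, 2011.

G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory*, 2011.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

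K. Takeuchi. Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320, 2024.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing, Theory and Applications*. Cambridge University Press, 2012.

L. Xiao and T. Zhang. A proximal-gradient homotopy method for the $\ell_1$-regularized least-squares problem. In *ICML*, 2012.

T. Yang, L. Zhang, R. Jin, S. Zhu, and Z.-H. Zhou. A simple homotopy proximal mapping for compressive sensing. arXiv:1412.1205, 2014.

L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou. A simple homotopy algorithm for compressive sensing. In *AISTATS*, 2015.
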